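# A Kraft Inequality for Rate-Adaptive Feedback Communication over Individual Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an individual channel no relation between input and output is assumed, and a system promises a rate that is a function of the two sequences. We ask which bounded rate functions can be promised, given a finite input alphabet, output feedback and common randomness. For systems whose receiver can always narrow the past input down to $2^{o(n)}$ candidates, we give a necessary and sufficient condition, both for an i.i.d. prior and for a freely adapted input. It is Kraft's inequality, imposed against an opponent who may inspect the past input for a fee. For rate functions computable with $o(n)$ bits of memory, the restriction on the system and the inspections both drop out. For Lipschitz functions of the joint type over finite alphabets, the condition is given by a single-letter Hamilton–Jacobi equation. We also determine the worst-case order of the cost of memory, between logarithmic and small linear size. In particular, some rate functions that are achievable at every fixed rate cannot be achieved adaptively.

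## I. Introduction

Shayevitz and Feder [5] and Eswaran et al. [6] used feedback to communicate over channels driven by an unknown individual noise or state sequence. Lomnitz and Feder [1], [2] then discarded the channel model altogether. They showed that the empirical mutual information between input and output is attainable, whatever the output is. Their open questions included outer bounds, rate functions with time dependence, adaptation of the input, the effect of model complexity on the overhead, and the amount of randomization needed.

Behind these questions lies the capacity problem of the model: *which rate functions are attainable?* For fixed-rate systems with a fixed prior $Q$, where outage is allowed, it was solved in [3]. The maximal rate functions are asymptotically those of the form $\frac1n\log\frac{P(\mathbf x|\mathbf y)}{Q(\mathbf x)}$. For rate-adaptive systems, which are the subject of [1], the same paper gives sufficient conditions, chiefly a causality condition on $P$. It gives no matching converse, and the prior remains fixed.

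To see what is missing, take an arbitrary conditional distribution $P(\mathbf x|\mathbf y)$. Can a feedback system deliver the first $\log\frac{P(\mathbf x|\mathbf y)}{Q(\mathbf x)}-o(n)$ bits of the message, for every pair of sequences? We show that in general it cannot. It can, however, if this quantity is computable in one pass with $o(n)$ bits of memory, whether or not $P$ is causal.

Our main result is a coding theorem with a converse for arbitrary bounded rate functions over a finite input alphabet. It applies to systems that keep $o(n)$ bits in flight, as the scheme of [1] does. For rate functions with sublinear memory it applies to all systems. The input distribution may depend on the feedback.

## II. Overview of the main results

This section is informal. Write $L=nR_{\rm emp}$ for the number of promised bits.

If the output $\mathbf y$ is fixed in advance, the decoder is merely guessing, and a guess of $\ell$ bits is right with probability $2^{-\ell}$. Hence the expectation of $2^{L}$ over the input is at most about 1. This is the Kraft-type condition of [3].

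Now let the opponent who chooses $\mathbf y$ pause from time to time and inspect the input sent so far. If the decoder can already narrow that input down to $2^s$ candidates, the opponent could have guessed the result with probability $2^{-s}$. The inequality therefore survives if each inspection is charged $s$ bits. We call the resulting worst-case expectation the *Kraft value* $\mathcal K_s(L)$.

This stronger inequality is also sufficient, up to an overhead of order $\sqrt{n(s+\log n)}$ (Theorem 1). In the scheme, the value of the remaining game tells the encoder how many message bits to bring into play.

If $L$ is computed with $s$ bits of memory, an inspection is never worth its fee, and the plain inequality is decisive (Theorem 2). Theorem 3 evaluates it for functions of the joint type. Theorem 4 shows that an overhead of order $\sqrt{ns}$ is unavoidable in general. Theorem 5 gives an explicit scheme with little common randomness.

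The closest earlier work is [3]. The prior is adapted in [4], under the assumption that the channel is a sequence of memoryless channels. Merhav [7] proves a fixed-rate individual-sequence converse for finite-state decoders, and Li [8] gives a game formulation of fixed-rate coding.

Several tools are borrowed. Random tree codes are classical. Resolving a list by secret hashes is as in Langberg [12], and the hash in Theorem 5 is of Wegman–Carter type [13]. The interval scheme in that theorem descends from Horstein [10], Berlekamp's volume argument [11] and [5]. The passage to state-based policies is due to Derman and Strauch [14]. Theorem 3 uses ideas from approachability [15], [16] and the convergence argument of Barles and Souganidis [17]. Theorem 4 uses the halving predictor [19].

## III. Definition of the system and of the Kraft value

Throughout, $\mathcal X$ is finite, $\mathcal Y$ is an arbitrary set, $n\ge2$ and $0<\epsilon<1$. Logarithms are binary, and $\mu$ is the uniform measure on $\{0,1\}^\infty$. A *rate function* is a function $L:\mathcal X^n\times\mathcal Y^n\to[-\infty,\infty)$ with $L\le\bar Rn$, where $\bar R>0$ is a constant.

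### A. Systems

The message is $\mathbf w\in\{0,1\}^\infty$ and the common randomness is $S$. The encoder sends $x_t=\phi_t(\mathbf w,S,y^{t-1})$, with $\phi_t$ measurable in $(\mathbf w,S)$. Limited feedback is a special case. The decoder outputs a finite string $\hat{\mathbf w}(\mathbf y,S)$. For a fixed output sequence, $\mathbf X=\mathbf X(\mathbf w,S,\mathbf y)$ denotes the resulting input.

The system *attains $L$ with error $\epsilon$* if, for all $\mathbf w$, $\mathbf y$ and all $\mathbf x$ of positive probability,
$$\Pr\big(\hat{\mathbf w}\text{ is a prefix of }\mathbf w,\ |\hat{\mathbf w}|\ge L(\mathbf x,\mathbf y)\ \big|\ \mathbf X=\mathbf x\big)\ge1-\epsilon. \tag{1}$$
This is Definition 6 of [3] with the prior left free. The exceptional input set of [1] is covered by putting $L=-\infty$ on it.

The system has *backlog $D$* if the decoder also forms lists $\mathcal L_t(y^t,S)\subseteq\mathcal X^t$ of size at most $2^D$, and (1) holds with the added requirement that $x^t\in\mathcal L_t$ for all $t$. Backlog $\infty$ is no restriction. In the scheme of [1] the backlog is the size of one packet, which is $o(n)$.

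The guarantee also holds in closed loop. Suppose $\mathbf y=g(\mathbf x)$, where $y_t$ depends only on $x^t$. The loop produces $\mathbf x$ exactly when $\mathbf X(\mathbf w,S,g(\mathbf x))=\mathbf x$. These events partition the probability space, and (1) applies to each.

A *policy* is a kernel $Q(\mathbf x\|\mathbf y)=\prod_tQ(x_t|x^{t-1},y^{t-1})$. We write $E_Q$ for expectation over the input with $\mathbf y$ held fixed, and $Q^n$ for an i.i.d. prior. The policy of a system is the law of $\mathbf X$ when $\mathbf w\sim\mu$.

For fixed $\mathcal X$ and $\bar R$, a sequence $L_n$ is *asymptotically attainable* if $L_n-\Delta_n$ is attained with error $\epsilon_n\to0$ for some constants $\Delta_n=o(n)$.

### B. The Kraft value

A *probing strategy* $\pi$ chooses a time $u\ge1$ and outputs $y^u$. If $u<n$, it is shown $x^u$, which counts as one probe. It then chooses a later time and the outputs up to that time, and continues until time $n$. Each $\mathbf x$ thus determines an output $\pi(\mathbf x)$ and a number of probes $k_\pi(\mathbf x)$. For $s\ge0$ define
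$$\mathcal K_s(L,Q)=\sup_\pi\sum_{\mathbf x}Q(\mathbf x\|\pi(\mathbf x))\,2^{L(\mathbf x,\pi(\mathbf x))-s\,k_\pi(\mathbf x)},\qquad \mathcal K_s(L)=\inf_Q\mathcal K_s(L,Q). \tag{2}$$
This is nonincreasing in $s$. At $s=\infty$ probing is forbidden, which gives the plain Kraft sum
$$\mathcal K_\infty(L,Q)=\sup_{\mathbf y}\sum_{\mathbf x}Q(\mathbf x\|\mathbf y)\,2^{L(\mathbf x,\mathbf y)}.$$
By backward induction $\mathcal K_s(L,Q)=V_0$, where $V_n=2^L$ and
$$V_t(x^t,y^t)=\sup_{t<u\le n,\ y_{t+1}^u}2^{-s\mathbf 1[u<n]}\,E_Q\big[V_u(X^u,y^u)\,\big|\,x^t\big]. \tag{3}$$
In particular, for every $\mathbf y$ and $t<u$,
$$E_Q[V_u|x^t]\le2^sV_t. \tag{4}$$

### C. Memory

We say that $L$ *has $N$ states* if it is a function of $(\sigma_n,\mathbf y)$, where $\sigma_0$ is fixed and $\sigma_t=\delta_t(\sigma_{t-1},x_t,y^t)\in\{1,\dots,N\}$. Its memory is then $\log N$ bits. Only memory of the input is counted. A policy is *state-based* if it depends on $x^{t-1}$ only through $\sigma_{t-1}$. Over finite alphabets, any function of the empirical statistics of a fixed order has polynomially many states.

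## IV. Statement of the main results

**Theorem 1.**

(a) If a system with policy $Q$ attains $L$ with error $\epsilon$ and backlog $D\in[0,\infty]$, then $\mathcal K_D(L,Q)\le1/(1-\epsilon)$.

(b) Suppose $\mathcal K_s(L,Q)\le1$ with $s<\infty$, and all nonzero conditional probabilities of $Q$ are at least $q>0$. Put $\lambda=\lceil s+\log\frac{6n^2}{q\epsilon}\rceil$. Then a system whose input has law $Q$ for every message attains
$$L-\sqrt{8\lambda L^+}-2\lambda$$
with error $\epsilon$ and backlog $\lambda$. Here $L^+=\max(L,0)$.

(c) For every policy $Q$ there is a policy $Q'$ whose nonzero conditional probabilities are at least $1/(n|\mathcal X|)$, with $\mathcal K_s(L,Q')\le4\mathcal K_s(L,Q)$.

**Corollary 1.** A sequence $L_n$ is asymptotically attainable with backlog $o(n)$ if and only if
$$\limsup_{n\to\infty}\frac1n\log\mathcal K_{\gamma n}(L_n)\le0\quad\text{for every }\gamma>0. \tag{5}$$
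For a prescribed i.i.d. prior the same holds with $\mathcal K_{\gamma n}(L_n,Q^n)$, and in that case $o(n)$ feedback bits suffice.

The remaining results place no restriction on the backlog.

**Theorem 2.** Let $L$ have $N$ states. Then $\mathcal K_{\log N}(L)=\mathcal K_\infty(L)$. If $\mathcal K_\infty(L)\le1$, then $L-\Delta$ is attained with error $\epsilon$, where
$$\Delta=\sqrt{8\lambda\bar Rn}+2\lambda+3,\qquad \lambda=\Big\lceil\log\frac{6n^3|\mathcal X|N}{\epsilon}\Big\rceil .$$
A sequence $L_n$ with $2^{o(n)}$ states is asymptotically attainable if and only if $\limsup\frac1n\log\mathcal K_\infty(L_n)\le0$. For a prescribed i.i.d. prior, this equivalence holds with $\mathcal K_\infty(L_n,Q^n)$.

For finite $\mathcal Y$ and $p\in\mathbb R^{\mathcal X\times\mathcal Y}$ define
$$H(p)=\log\min_Q\max_y\sum_xQ(x)\,2^{p(x,y)}, \tag{6}$$
with the minimum over distributions on $\mathcal X$. This is a weighted form of the matrix game in Shannon's zero-error feedback formula [9].

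**Theorem 3.** Let $\mathcal Y$ be finite, let $r$ be bounded and Lipschitz on $\mathbb R^{\mathcal X\times\mathcal Y}$, and let $L_n=n\,r(\hat P_{\mathbf{xy}})$, where $\hat P_{\mathbf{xy}}$ is the joint type. Let $v$ be the bounded, uniformly continuous viscosity solution of
$$\partial_\tau v=H(\nabla_zv),\qquad v(0,z)=r(z). \tag{7}$$
Then $\frac1n\log\mathcal K_\infty(L_n)\to v(1,0)$. Hence $L_n$ is asymptotically attainable if and only if $v(1,0)\le0$.

If $r(P)=\max_{p\in\mathcal C}\langle p,P\rangle$ on the probability simplex, with $\mathcal C$ compact and convex, then $v(1,0)=\max_{p\in\mathcal C}H(p)$.

Thus such a convex rate function is attainable exactly when each linear function in $\mathcal C$ is, even if these require different priors.

**Theorem 4.** Let $s\ge40$ and $n\ge10^7s$ be integers, $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,1,*\}$. There is a rate function $L\le n$ with $2^s+1$ states such that:

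- $\sum_{\mathbf x}2^{-n}2^{L(\mathbf x,\mathbf y)}=1$ for every $\mathbf y$;
- no system, whatever its policy and backlog, attains $L-\sqrt{ns}/2000$ with error $1/20$.

Together with Theorem 2, this shows that the worst-case cost of $s$ bits of memory is $\Theta(\sqrt{ns})$, for these alphabets, fixed $\epsilon\le1/20$ and $\max(40,\log n)\le s\le n/10^7$.

It also separates adaptive from fixed-rate communication. By [3, Theorem 1], a function $L'$ is achievable at every fixed rate with error $\epsilon$ if $Q\{L'\ge\ell\}\le\epsilon2^{-\ell}$ for all $\mathbf y$ and $\ell\ge0$. Markov's inequality gives this for $L'=L-\log(1/\epsilon)$ and the uniform prior. Yet for $s=\lfloor n/10^7\rfloor$ every adaptive system falls short by $\Omega(n)$ bits.

**Theorem 5.** Let $L$ have $N$ states, and let $Q$ be state-based with $\mathcal K_\infty(L,Q)\le1$. For an integer $m\ge1$ put $B=\lceil\bar Rn/m\rceil$ and $\kappa=\lceil\log(2n|\mathcal X|NmB/\epsilon)\rceil$. Then $L-B-(m+1)\kappa-1$ is attained with error $\epsilon$ using $(m+1)\kappa$ bits of common randomness. The number of arithmetic operations and evaluations of $\delta_t,Q,L$ is polynomial in $n,N,|\mathcal X|,mB,\kappa$. The input of this system need not have law $Q$.

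For polynomial $N$, a fixed loss in rate and a fixed error therefore require only $O(\log n)$ shared bits.

## V. The rate adaptive scheme

We describe the system of Theorem 1(b). Let $V_t$ be given by (3). The common randomness consists of the following independent objects:

- a uniformly random function $h$ from finite binary strings to $\{0,1\}^\lambda$;
- a uniform variable $\xi_{t,a}\in[0,1]$ for each time $t$ and finite binary string $a$.

**1) Framing.** Frame $j=1,2,\dots$ consists of the next $j\lambda$ message bits, followed by a tag. The tag is $h$ applied to all the message bits in frames $1,\dots,j$. The frames form a sequence $\theta\in\{0,1\}^\infty$. A finite word is *valid* if it consists of whole frames with correct tags. The empty word is valid.

**2) Transmission.** Start with $\ell_0=0$. At time $t$ let $a$ be the first $\ell_{t-1}$ bits of $\theta$. Send the symbol $x_t$ obtained by applying the quantile function of $Q(\cdot|x^{t-1},y^{t-1})$ to $\xi_{t,a}$. After learning $y_t$, set
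$$\ell_t=\max\big(\ell_{t-1},\lceil\log V_t(x^t,y^t)\rceil\big).$$

**3) Candidates.** The decoder runs step 2 for every sequence $\theta'$, obtaining $x^t(\theta')$ and $\ell_t(\theta')$. By induction, these are shared by all sequences that agree with $\theta'$ in the first $\ell_{t-1}(\theta')$ bits. So the prefixes of length $\ell_t(\theta')$ form a complete prefix code $\mathcal P_t$, which is finite because $L$ is bounded above. Its size
$$|\mathcal P_t|=\int2^{\ell_t(\theta')}\,d\mu(\theta') \tag{8}$$
is nondecreasing in $t$. The list $\mathcal L_t$ consists of all the $x^t(\theta')$ if $|\mathcal P_t|\le2^\lambda$, and is empty otherwise.

**4) Decision.** Among all prefixes of words in $\mathcal P_n$, the decoder takes a longest valid one and removes its tags.

No candidate is discarded before the end. A candidate branches only when its value reaches a new high, and we will see that this keeps $\mathcal P_n$ small.

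## VI. Proofs of the main results

### A. Proof of Theorem 1(a)

Run the encoder against a probing strategy $\pi$, with $\mathbf w\sim\mu$. Let $G$ be the success event, including the list requirement, and let $k$ be the number of probes. By the closed-loop remark of Section III,
$$(1-\epsilon)\sum_{\mathbf x}Q(\mathbf x\|\pi(\mathbf x))\,2^{L(\mathbf x,\pi(\mathbf x))-Dk_\pi(\mathbf x)}\le E\big[\mathbf 1_G\,2^{|\hat{\mathbf w}|-Dk}\big].$$

Fix $S$. The *record* $\omega$ of a run is its sequence of answers to probes. It determines the output $\mathbf y(\omega)$ and the number of probes $k(\omega)$. On $G$, each answer belongs to a list of size at most $2^D$ determined by the earlier answers. The records possible on $G$ are therefore leaves of a tree with at most $2^D$ children per node, and $\sum_\omega2^{-Dk(\omega)}\le1$.

All messages for which $G$ holds with record $\omega$ begin with the same string $\hat{\mathbf w}(\mathbf y(\omega),S)$. Their measure is at most $2^{-|\hat{\mathbf w}|}$. Hence the expectation given $S$ is at most $\sum_\omega2^{-Dk(\omega)}\le1$. For $D=\infty$ use only strategies without probes, which have a single record. ∎

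### B. Proof of Theorem 1(b) and (c)

*Input law.* Given $\theta$ and $\mathbf y$, the index of the variable $\xi$ used at time $t$ depends only on variables of earlier times. So $\mathbf X$ has law $Q(\cdot\|\mathbf y)$.

*Number of candidates.* Fix $\mathbf w$, $\mathbf y$ and an $\mathbf x$ of positive probability. We claim that
$$E\big[\,|\mathcal P_n|\ \big|\ \theta,\ \mathbf X=\mathbf x\big]\le3n^22^s/q\le2^\lambda\epsilon/2. \tag{9}$$
The encoder's lengths $\ell_t$ are determined by $(\mathbf x,\mathbf y)$. They satisfy $V_t\le2^{\ell_t}$, including at $t=0$. The event $\mathbf X=\mathbf x$ involves only variables $\xi_{t,a}$ in which $a$ is a prefix of $\theta$.

Sequences that agree with $\theta$ in the first $\ell_n$ bits contribute 1 to (8). Every other $\theta'$ belongs, for some $u\in\{1,\dots,n\}$, to the set $F_u$ of sequences that agree with $\theta$ in the first $\ell_{u-1}$ bits but not in the first $\ell_u$. Note that $\mu(F_u)\le2^{-\ell_{u-1}}$.

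Let $\theta'\in F_u$. Then $x^u(\theta')=x^u$ and $\ell_u(\theta')=\ell_u=\lceil\log V_u\rceil$, so
$$2^{\ell_n(\theta')}\le2\sum_{t=u}^nV_t(x^t(\theta'),y^t).$$
After time $u$, the indices used by $\theta'$ are not prefixes of $\theta$. Its later inputs are therefore unaffected by the conditioning and follow $Q$ given $x^u$. Since $x_u$ has conditional probability at least $q$, inequality (4) gives, for $t\ge u$,
$$E_Q[V_t|x^u]\le q^{-1}E_Q[V_t|x^{u-1}]\le q^{-1}2^sV_{u-1}\le q^{-1}2^{s+\ell_{u-1}}.$$
Thus $F_u$ contributes at most $2n2^s/q$ to the expectation of (8). Summing over $u$ proves (9).

*Errors.* Condition also on all the variables $\xi$, which fixes $\mathcal P_n$. The values of $h$ at strings that are not prefixes of $\mathbf w$ remain uniform.

Suppose a word of $\mathcal P_n$ has a valid prefix that is not a prefix of $\theta$. The first frame in which the word differs from $\theta$ must then have different message bits and a correct tag. For each word this has probability at most $2^{-\lambda}$. By (9), such a word exists with probability at most $\epsilon/2$.

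By (9) and Markov's inequality, $|\mathcal P_n|>2^\lambda$ also has probability at most $\epsilon/2$. Outside these two events the output is a prefix of $\mathbf w$, and $x^t\in\mathcal L_t$ for all $t$.

*Rate.* The first $\ell_n\ge L^+$ bits of $\theta$ form a word of $\mathcal P_n$. Let $k$ be the number of whole frames that fit in $L^+$ bits, and let $d$ be the number of message bits in them. Then $\lambda k^2/2\le L^+$ and $L^+<d+k\lambda+(k+2)\lambda$. Therefore
$$|\hat{\mathbf w}|\ge d>L^+-\sqrt{8\lambda L^+}-2\lambda .$$
This proves (b).

For (c), delete all conditional probabilities below $1/(n|\mathcal X|)$ and renormalize. At most $1/n$ of the mass is deleted at each step, so $Q'(\mathbf x\|\mathbf y)\le(1-1/n)^{-n}Q(\mathbf x\|\mathbf y)\le4Q(\mathbf x\|\mathbf y)$. Now use (2). ∎

### C. Proof of Corollary 1

Necessity follows from Theorem 1(a), monotonicity in $s$, and the identity $\mathcal K_s(L-\Delta,Q)=2^{-\Delta}\mathcal K_s(L,Q)$.

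Conversely, (5) and a diagonal choice give $s=o(n)$ and $0\le\Delta=o(n)$ with $\mathcal K_s(L_n-\Delta,Q)\le1$ for some $Q$. Apply Theorem 1(c) and (b) with $\epsilon=1/n$. For a prescribed i.i.d. prior, (b) applies directly.

It remains to reduce the feedback for an i.i.d. prior. Put $L=L_n-\Delta$. We use the iterated rateless scheme of [1] with a new metric. Choose integers $b,B$ with $s+\log n=o(b)$, $b=o(B)$ and $B=o(n)$. Divide time into blocks of length $b$, the last possibly shorter. Give the block $(t,u]$ the score $Z=2^{-s}V_u/V_t$, with $Z=0$ if $V_t=0$. By (4), $E_Q[Z|x^t]\le1$, and hence $Z\le q^{-b}$.

Send packets of $B$ bits using an i.i.d. codebook. At each block end the decoder multiplies, for each codeword, the scores since the packet began, taking the decoded inputs as the past. It accepts a codeword whose product reaches $T=n^22^B$, and feeds back one bit saying whether it did.

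The row transmitted at each time is determined by the message and earlier columns of the codebook. So the untransmitted entries remain i.i.d. given $\mathbf X=\mathbf x$. Until the first error, the product for each wrong codeword is a nonnegative supermartingale, and it reaches $T$ with probability at most $1/T$. The total error is at most $n2^B/T=1/n$.

If $L>-\infty$, the true scores satisfy $\sum\log Z\ge L-s\lceil n/b\rceil=L-o(n)$. Without errors, each packet, finished or not, accounts for at most $\log T+b\log(1/q)=B(1+o(1))$ of this sum. Thus $L-o(n)$ bits are delivered, with backlog $B$ and $\lceil n/b\rceil$ feedback bits. ∎

### D. Proof of Theorem 2

Given any policy $Q$, define $\tilde Q(a|\sigma,y^{t-1})=\Pr_Q(X_t=a\,|\,\sigma_{t-1}=\sigma)$, with an arbitrary choice on null events. The right side depends on $\mathbf y$ only through $y^{t-1}$, so $\tilde Q$ is a state-based policy. By induction, $\sigma_t$ has the same law under $Q$ and $\tilde Q$ for every $\mathbf y$. Hence $\mathcal K_\infty(L,\tilde Q)=\mathcal K_\infty(L,Q)$.

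Now let $Q$ be state-based, as every i.i.d. prior is. Put
$$U_t(\sigma,y^t)=\sup_{y_{t+1}^n}E_Q[2^L\,|\,\sigma_t=\sigma],$$
where the expectation is for the state process started at $\sigma$ at time $t$. We show by backward induction that $V_t=U_t$ when $s=\log N$. The choice $u=n$ in (3) gives $U_t$. A choice $u<n$ gives
$$\frac1N\sum_\sigma\Pr(\sigma_u=\sigma|\sigma_t)\,U_u(\sigma,y^u).$$
Each of the $N$ summands is at most $U_t$, because for every continuation of $y^u$,
$$\Pr(\sigma_u=\sigma|\sigma_t)\,E_Q[2^L|\sigma_u=\sigma]\le E_Q[2^L|\sigma_t].$$
So $\mathcal K_{\log N}(L,Q)=\mathcal K_\infty(L,Q)$ for state-based $Q$. It follows that $\mathcal K_{\log N}(L)=\mathcal K_\infty(L)$.

If this value is at most 1, choose $Q$ with $\mathcal K_{\log N}(L,Q)\le2$ and apply Theorem 1(c) and (b) to $L-3$. This gives the stated $\Delta$. The asymptotic statements follow, with necessity given by Theorem 1(a) at $D=\infty$. ∎

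### E. Proof of Theorem 3

Let $c(x^t,y^t)$ be the matrix of joint counts. It serves as a state, so $N\le(n+1)^{|\mathcal X||\mathcal Y|}$. By Theorem 2 it suffices to evaluate the limit.

*Linear functions.* Over $b$ channel uses,
$$\mathcal K_\infty(\langle p,c\rangle)=2^{bH(p)}. \tag{10}$$
For the upper bound, use the minimizer in (6) as an i.i.d. prior. For the lower bound, the minimax theorem gives a distribution $P$ on $\mathcal Y$ with $\sum_yP(y)2^{p(x,y)}\ge2^{H(p)}$ for all $x$. Average the Kraft sum of any policy over $y^b\sim P^b$. Each $y_t$ is independent of $(x^t,y^{t-1})$, so the average is at least $2^{bH(p)}$.

*A discrete evolution.* Define, with the Kraft value taken over $b$ uses,
$$(T_bf)(z)=\tfrac1n\log\mathcal K_\infty\big(nf(z+c/n)\big).$$
The operator $T_b$ is monotone, fixes 0, and commutes with translations and with adding constants. Hence it preserves bounds and Lipschitz constants. Its value at $z$ involves $f$ only within distance $b/n$ of $z$, so $|T_bf-f|\le\mathrm{Lip}(f)\,b/n$. For smooth $\varphi$, Taylor's formula and (10) give, locally uniformly,
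$$T_b\varphi=\varphi+\tfrac bnH(\nabla\varphi)+O(b^2/n^2). \tag{11}$$

Write $n=b_1+\dots+b_m$ with $\max_j b_j=o(n)$, numbering the blocks from the end. Put $\tau_j=(b_1+\dots+b_j)/n$, $v_n(0,\cdot)=r$ and $v_n(\tau_j,\cdot)=T_{b_j}v_n(\tau_{j-1},\cdot)$. Interpolate linearly in $\tau$. The functions $v_n$ are uniformly bounded and uniformly Lipschitz, so every subsequence has a further subsequence with a locally uniform limit $\bar v$.

Suppose $\varphi$ is smooth and $\bar v-\varphi$ has a strict local maximum at $(\tau,z)$, with $0<\tau<1$. Maximize $v_n-\varphi$ over the points of a small closed neighborhood whose time lies on the grid. The maximizers $(\tau_j,z_n)$ converge to $(\tau,z)$. By monotonicity,
$$\varphi(\tau_j,z_n)\le\big(T_{b_j}\varphi(\tau_{j-1},\cdot)\big)(z_n).$$
With (11) this gives $\partial_\tau\varphi\le H(\nabla\varphi)$ at $(\tau,z)$. At a strict local minimum the inequalities reverse. So $\bar v$ is a viscosity solution of (7).

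For a globally Lipschitz Hamiltonian, the initial value problem has at most one bounded, uniformly continuous viscosity solution [18, §10.2]. Our $H$ is 1-Lipschitz in the maximum norm. Hence $v_n(1,0)\to v(1,0)$, for every such choice of blocks.

*Upper bound.* Take all $b_j=1$, and let the policy use the minimizer in $T_1$ at each step. For every $\mathbf y$, the process $2^{nv_n(1-t/n,\ c(X^t,y^t)/n)}$ is a supermartingale ending at $2^{L_n}$. So $\log\mathcal K_\infty(L_n)\le nv_n(1,0)$.

*Lower bound.* Take $m=O(\sqrt n)$ blocks of length at most $\lceil\sqrt n\rceil$. For any policy, restrict (3) to probing at every block boundary, with $s=\log N$. By induction, $\log V_t\ge nv_n(\tau_j,c/n)-j\log N$ when $j$ blocks remain. Theorem 2 now gives
$$\log\mathcal K_\infty(L_n)=\log\mathcal K_{\log N}(L_n)\ge nv_n(1,0)-O(\sqrt n\log n).$$

*The convex case.* Let $H^*=\max_{\mathcal C}H$. By (10), $\log\mathcal K_\infty(L_n)\ge nH^*$. For the reverse bound put
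$$\Phi(c)=\max_{p\in\mathcal C}\big[\langle p,c\rangle-\tfrac{\sqrt n}2\|p\|_2^2\big].$$
Its gradient $p_c$ is the projection of $c/\sqrt n$ onto $\mathcal C$, and is $n^{-1/2}$-Lipschitz. Adding one pair $(x,y)$ to $c$ therefore raises $\Phi$ by at most $p_c(x,y)+1/(2\sqrt n)$.

Use the minimizer for $H(p_c)$ as the next input distribution. Since $\Phi(0)\le0$, the final counts satisfy $E_Q2^{\Phi(c)}\le2^{nH^*+\sqrt n/2}$ for every $\mathbf y$. Finally, $L_n\le\Phi(c)+O(\sqrt n)$. ∎

### F. Proof of Theorem 4

The rate function describes a channel that holds back some bits and may release them later. The encoder must make up for held bits in case they never arrive, so little is gained when they do.

*The rate function.* Put $b=\lceil\sqrt{ns}\,\rceil$ and $m=\lfloor n/(b+s)\rfloor$. There are $m$ rounds, each with $b$ *live* slots followed by $s$ *release* slots. Any remaining slots are ignored. The output makes assertions about the input as follows.

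- In a live slot, $y_t\in\{0,1\}$ asserts that $x_t=y_t$.
- In a live slot with $y_t=*$, the bit $x_t$ is *held*, provided fewer than $s$ bits have been held in this round.
- In the $i$-th release slot, $y_t\in\{0,1\}$ asserts that the $i$-th held bit of the round, if there is one, equals $y_t$.

Let $L$ be the number of assertions if all are true, and $-\infty$ otherwise. Distinct assertions concern distinct coordinates of $\mathbf x$, so the Kraft sum is 1. The state consists of the held bits, padded to length $s$, or a failure flag.

Put $\Delta=\lceil\sqrt{ns}/2000\rceil$ and $M=s+\Delta+4$. The hypotheses give $\sqrt{ns}\ge3000s$, and hence
$$b\ge800(M+1),\qquad ms\ge\sqrt{ns}/2. \tag{12}$$
Suppose a system attains $L-\Delta$ with error $1/20$.

*The test channel.* Let $\mathbf w\sim\mu$. Mark each live slot independently with probability $\beta=2s/b\le1/2$, and let $\Pi$ be the pattern of marks. In each round the channel holds the first $s$ marked bits, or all of them if there are fewer. It passes the other live bits and then releases the held bits correctly. All other outputs are $*$. Each round delivers exactly $b$ bits. So with probability at least $19/20$, the decoder outputs at least $mb-\Delta$ correct bits.

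Consider also the run in which all outputs after the live slots of round $j$ are replaced by $*$. In that run $L\ge jb-s$. So with probability at least $19/20$, the decoder recovers the first $a_j=(jb-s-\Delta)^+$ message bits. Call this event $G_j$. The estimate depends only on $S$ and the outputs preceding release $j$.

*Predicting the held bits.* Let $A_j$ be the set of messages that share their first $a_j$ bits with $\mathbf w$. Let $C_t$ be the set of messages that produce the observed $y^t$ under the same $(\Pi,S)$. In a live slot $t$ of round $j$, predict $x_t$ by the $\mu$-majority value of $\phi_t(\cdot,S,y^{t-1})$ on $A_j\cap C_{t-1}$, with ties resolved as 0. Call a wrong prediction a *miss*.

A miss in a passed slot at least halves $\mu(A_j\cap C_t)$. After more than $M$ such misses this measure is at most $2^{-a_j-M-1}$. Given $(\Pi,S)$, at most $2^{jb}$ output sequences can precede release $j$, and on $G_j$ each of them determines $A_j$. Hence
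$$\Pr(G_j\text{ and more than }M\text{ passed misses in round }j)\le2^{jb-a_j-M-1}\le1/32.$$

Whether slot $t$ is a miss is determined before its mark is drawn. Each miss is thus held with conditional probability at most $\beta$, and passed otherwise. The expected number of held misses in the round, counted until the $(M+1)$-st passed miss, is at most
$$(M+1)\frac{\beta}{1-\beta}\le\frac{4s(M+1)}b\le\frac s{200}.$$
This number exceeds $s/10$ with probability at most $1/20$. Also, by Chebyshev's inequality, fewer than $s$ slots of the round are marked with probability at most $2/s\le1/20$.

Call round $j$ *good* if $G_j$ holds, $s$ bits are held, and at most $s/10$ of them are misses. A round fails to be good with probability at most $3/20+1/32<1/5$. So, with probability at least $1-2/5-1/20>1/2$, at least half the rounds are good and the final decoding succeeds.

*Counting.* Fix $(\Pi,S)$. From the outputs preceding release $j$, compute the predictions of the held bits, using the decoder's estimate in place of $A_j$. In a good round the released word is within Hamming distance $s/10$ of this computed word. Since the binary entropy of $0.1$ is below $1/2$, the released word has at most $2^{s/2}$ possible values.

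There are at most $2^m$ choices for the set of good rounds. Hence at most $2^{m+mb-ms/4}$ output sequences arise in runs with at least $m/2$ good rounds. For each, the final decoding succeeds on a set of messages of measure at most $2^{-(mb-\Delta)}$. Therefore $1/2\le2^{\Delta+m-ms/4}$. With $s\ge40$ and (12),
$$\Delta\ge ms/4-m-1\ge ms/5\ge\sqrt{ns}/10,$$
which contradicts the choice of $\Delta$. ∎

### G. Proof of Theorem 5

Share independent uniform elements $\alpha,\beta_1,\dots,\beta_m$ of the field of size $2^\kappa$. Use $m$ frames of $B$ message bits each, where frame $j$ has the tag $\beta_j+\sum_{i=1}^{jB}w_i\alpha^i$. Read the framed word as a binary fraction $\theta\in[0,1)$.

Both sides maintain a partition of $[0,1)$ into half-open intervals labeled by states, starting with one interval labeled $\sigma_0$. At time $t$, for each state $\sigma$, scan its intervals from left to right. Divide their total length among the input letters in the proportions $Q(\cdot|\sigma,y^{t-1})$, using at most $|\mathcal X|-1$ new cuts. The encoder sends the letter assigned to $\theta$. Once $y_t$ is known, update all labels by $\delta_t$.

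By induction, the total length labeled $\sigma$ at time $t$ is $\Pr_Q(\sigma_t=\sigma)$. At the end there are at most $n|\mathcal X|N$ intervals. Since $\mathcal K_\infty(L,Q)\le1$, an interval labeled $\sigma$ has length at most $2^{-L(\sigma,\mathbf y)}$. If $L(\sigma,\mathbf y)\ge0$, it therefore meets at most two dyadic intervals of order $\lfloor L(\sigma,\mathbf y)\rfloor$.

List the corresponding binary words. The list depends only on $\mathbf y$ and has at most $2n|\mathcal X|N$ entries. When $L(\mathbf x,\mathbf y)\ge0$, it contains the first $\lfloor L(\mathbf x,\mathbf y)\rfloor$ bits of $\theta$. Decode as in step 4 of Section V.

Given $\theta$, which determines $\mathbf x$, the element $\alpha$ is uniform. A listed word whose first deviating frame has wrong message bits passes that frame's check only if $\alpha$ is a root of a nonzero polynomial of degree at most $mB$. The error probability is thus at most $2n|\mathcal X|NmB\,2^{-\kappa}\le\epsilon$. Rounding, the tags and one incomplete frame cost at most $1+m\kappa+(B+\kappa)$ bits. The operation count follows from the bound on the number of intervals. ∎

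## VII. Examples

### A. Memoryless model classes

Let $Q$ be a positive i.i.d. prior and let $\mathcal F$ be any family of conditional distributions $P(x|y)$. Put
$$M_t=\sup_{P\in\mathcal F}\prod_{i\le t}\frac{P(x_i|y_i)}{Q(x_i)},\qquad L=\log M_n .$$
Then $\mathcal K_\infty(L,Q^n)$ is the worst-case Shtarkov sum [20]
$$\Sigma_n=\sup_{\mathbf y}\sum_{\mathbf x}\sup_{P\in\mathcal F}\prod_iP(x_i|y_i),$$
which is nondecreasing in $n$. Since $E_Q[M_u|x^t]\le\Sigma_nM_t$, induction in (3) with $s=\log\Sigma_n$ gives $V_t\le\Sigma_nM_t$. By Theorem 1, $L$ is asymptotically attainable with this prior if and only if $\log\Sigma_n=o(n)$. The outputs may be real valued.

If $\mathcal Y$ is finite and $\mathcal F$ contains all conditional distributions, then $L=n\hat I(\mathbf x;\mathbf y)+nD(\hat P_{\mathbf x}\|Q)$ and $\Sigma_n\le(n+1)^{|\mathcal X||\mathcal Y|}$. This recovers the attainability of the empirical mutual information [1], [3].

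### B. Combining systems

By (2), $\mathcal K_s(\max_iL_i,Q)\le\sum_i\mathcal K_s(L_i,Q)$. Consider $2^{o(n)}$ systems with the same i.i.d. prior, error at most $1/2$ and a common backlog bound $o(n)$, attaining rate functions $L_i\le\bar Rn$. By Theorem 1, a single system attains $\max_iL_i-o(n)$ with vanishing error. On every pair of sequences it matches the best of the given guarantees, regardless of how those systems were built.

### C. A rate function that no i.i.d. prior attains

Let $\mathcal X=\{1,2\}\times\{1,\dots,M\}$ and $\mathcal Y=\{1,\dots,M\}$. The input $(j,a)$ sends the symbol $a$ in band $j$. Let $e_j$ be the fraction of all $n$ slots in which band $j$ was used and $y\ne a$. Consider
$$r=\big(1-2\min(e_1,e_2)\big)\log M-1 .$$
This is the maximum, over probability vectors $(\alpha_1,\alpha_2)$, of the linear functions given by
$$p_\alpha\big((j,a),y\big)=\big(1-2\alpha_j\mathbf 1[y\ne a]\big)\log M-1.$$
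The uniform distribution on a band with $\alpha_j\ge1/2$ shows that $H(p_\alpha)\le0$. By Theorem 3, $r$ is asymptotically attainable.

Now fix an i.i.d. prior $Q$, and say band 2 has probability at most $1/2$. Let $W$ be the channel that is noiseless on band 2 and has constant output on band 1. At this joint law $r=\log M-1$, while $I(Q,W)\le1+\frac12\log M$. Restricting the Kraft sum to a nearby joint type gives
$$\liminf_{n\to\infty}\tfrac1n\log\mathcal K_\infty(nr,Q^n)\ge r-I(Q,W)\ge\tfrac12\log M-2 .$$
For $M>16$, Theorem 1(a) shows that no i.i.d. prior attains $r$.

## VIII. Further study

The following cases are not settled here.

- **Linear memory together with linear backlog.** The plain Kraft condition is then necessary but not sufficient, by Theorem 4. Condition (5) is sufficient but not necessary. For example, over binary alphabets let $L=n/2$ if the second half of $\mathbf y$ equals the first half of $\mathbf x$, and $L=-\infty$ otherwise. Sending message bits and one tag attains $L-\lceil\log(1/\epsilon)\rceil$, although one probe gives $\mathcal K_s(L)\ge2^{n/2-s}$.
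- **Continuous inputs.** The proof of (9) uses a lower bound on symbol probabilities, so the Gaussian case of [1] is not covered.
- **Limited feedback with an adapted input.** We reduced the feedback to zero rate only for i.i.d. priors.
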